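# A Regularized Newton Method with Finite-Difference Hessian Corrections and a Nuclear-Norm Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose a deterministic regularized Newton method for unconstrained nonconvex optimization in $\mathbb R^n$. It keeps one Hessian approximation and corrects it by finite differences only in directions where it has failed. For objectives that are bounded below and have a Lipschitz continuous Hessian, the method finds an $\epsilon$-approximate stationary point within $\mathcal O(n+\nu^{1/3}\epsilon^{-3/2})$ function and gradient evaluations. Here $\nu\in[1,n]$ is the ratio between the Lipschitz constants of the Hessian in the nuclear and spectral norms. Neither constant has to be known. The best previous bound under these assumptions, $\mathcal O(n+n^{1/3}\epsilon^{-3/2})$, is the extreme case $\nu=n$. We also prove a matching lower bound for deterministic methods when the Hessian is Lipschitz continuous in any given unitarily invariant norm, provided that the normalized value of $\epsilon^{-3/2}$ lies between an absolute constant and $2^{\sqrt n/64}$. For the Schatten $q$-norm, $1\le q\le\infty$, the complexity in this range is $\Theta(n+n^{(1-1/q)/3}\epsilon^{-3/2})$.

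**Keywords** Nonconvex Optimization · Finite Differences · Nuclear Norm · Worst-Case Complexity · Lower Bounds

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz continuous Hessian, and let $f(x_0)-\inf f\le\Delta$. Cubic regularization of Newton's method finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(L^{1/2}\Delta\epsilon^{-3/2})$ iterations [16]. When Hessians are unavailable, they can be replaced by differences of gradients. The cost is then measured in *calls of the oracle*, that is, evaluations of $f$ or of $\nabla f$. Following Cartis, Gould and Toint [4], Grapiglia, Gonçalves and Silva [9] gave an adaptive method of this kind that needs $\mathcal O(n\epsilon^{-3/2})$ calls.

The factor $n$ has since been reduced by reusing each Hessian approximation over many steps. Doikov, Chayti and Jaggi [7] and Doikov and Grapiglia [8] obtained $n^{1/2}$. Adil *et al.* [1] reached $n^{1/3}$ up to logarithms, and Chen *et al.* [5] proved the bound $\mathcal O(n+n^{1/3}N)$, where $N=L^{1/2}\Delta\epsilon^{-3/2}$. Wu *et al.* [20] showed that $\Omega(n^{1/3}N)$ calls are necessary, even for randomized methods, when $N$ is large and $C\log(2+N)\le n\le N^{3/2}$. Hence no further progress is possible there in terms of $n$ and $N$ alone.

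Other bounds use additional information. With a Lipschitz continuous gradient, one has $\mathcal O(\epsilon^{-7/4})$ [12] and $\mathcal O(n^{1/4}\epsilon^{-13/8})$ [11,14]. Liu *et al.* [13] exploit the decay of the eigenvalues of the Hessian. Mokhtari and Patitucci [15] replace $n$ in $n^{1/3}$ by the number of column groups of a sparsity pattern supplied by the user.

In this paper we replace the dimension by a quantity that is never larger, without adding any assumption to those of [9]. An $L$-Lipschitz Hessian satisfies

$$\|\nabla^2f(y)-\nabla^2f(x)\|_*\le L_*\|y-x\|\qquad\forall x,y\in\mathbb R^n\tag{1}$$

for some $L_*\in[L,nL]$, where $\|\cdot\|_*$ is the nuclear norm. Our method does not use $L$, $L_*$, $\Delta$ or $\epsilon$. For initial parameters $\sigma_0\le4L$ and $\delta_0\ge\epsilon$, it needs

$$\mathcal O\Big(n+L_*^{1/3}L^{1/6}\big(\Delta+\delta_0^{3/2}\sigma_0^{-1/2}\big)\epsilon^{-3/2}\Big)\tag{2}$$

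calls (Corollary 1, which also covers larger $\sigma_0$). Thus $n^{1/3}$ becomes $(L_*/L)^{1/3}$. Only the *variation* of the Hessian enters this ratio. The Hessian itself may be dense, of full rank and arbitrarily large.

The bound is sharp in every unitarily invariant norm $\|\cdot\|_\Phi$. Suppose that the Hessian is $M$-Lipschitz in such a norm, normalized as below, and put $N=M^{1/2}\Delta\epsilon^{-3/2}$. For $C\le N\le2^{\sqrt n/64}$, with $C$ an absolute constant, the worst-case complexity of deterministic methods is

$$\Theta\Big(n+\big(n/\|I\|_\Phi\big)^{1/3}N\Big)\tag{3}$$

(Corollary 2 and Theorem 3). The results of [5,20] concern the spectral norm, for which $\|I\|_\Phi=1$.

Several ingredients come from earlier work. Our inner step is a variant of the optimistic trust-region step of [11,5], which builds on [6]. It is tested by a relative error criterion in the style of [19]. Rejected trials are used to learn curvature in [10]. Our correction is a block Powell-symmetric-Broyden update [18], and a trace potential is used for greedy quasi-Newton updates in [17]. The new point is that an abandoned inner run of length $m$ lowers the nuclear norm of the Hessian error by an amount of order $m^3$, at a cost of order $m$. The sources of the lower-bound construction are given in Section 4.

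Section 2 analyzes the correction and the inner run. Section 3 contains the method and its complexity, and Section 4 proves the lower bound.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\|A\|_*$ for the sum of the singular values of $A$. By $\|\cdot\|_\Phi$ we mean a norm on $\mathbb R^{n\times n}$ that is invariant under left and right multiplication by orthogonal matrices, normalized so that $\|uv^T\|_\Phi=\|u\|\|v\|$. We put $\varphi=\|I\|_\Phi\in[1,n]$. For the Schatten $q$-norm, $\varphi=n^{1/q}$.

## 2 Problem Formulation and Auxiliary Results

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{4}$$

with $f$ twice continuously differentiable, under two assumptions.

**A1** There is $L>0$ such that $\|\nabla^2f(y)-\nabla^2f(x)\|\le L\|y-x\|$ for all $x,y$.

**A2** The function $f$ is bounded below by a number $f_{low}$.

We write $\Delta=f(x_0)-f_{low}$, fix $L_*\in[L,nL]$ satisfying (1), and put $\nu=L_*/L$. Two standard consequences of A1 are

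$$\Big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle-\tfrac12\langle\nabla^2f(x)(y-x),y-x\rangle\Big|\le\tfrac L6\|y-x\|^3,\tag{5}$$

$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le\tfrac L2\|y-x\|^2.\tag{6}$$

We also use

$$\|A\|\le\|A\|_\Phi\le\varphi\|A\|,\qquad\|A\|_*\le(n/\varphi)\|A\|_\Phi.\tag{7}$$

The first two inequalities hold because $\|A\|_\Phi$ is monotone in the singular values. For the last, average the $n$ cyclic shifts of the diagonal matrix of singular values, which gives $(\|A\|_*/n)I$.

We begin with the correction. Given $x$, a symmetric matrix $B$, a unit vector $u$ and $h>0$, put

$$d(w)=\frac{\nabla f(x+hw)-\nabla f(x)}h-Bw.$$

Let the columns of $U$ be an orthonormal basis of $\operatorname{span}\{u,d(u)\}$ that starts with $u$. Let $R$ be obtained by applying $d$ to each column of $U$. Define

$$B^+=B+RU^T+UR^T-\tfrac12U(U^TR+R^TU)U^T.\tag{8}$$

This matrix is symmetric. It costs at most two gradients besides $\nabla f(x)$.

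**Lemma 1** *Suppose that A1 holds. For every symmetric $A$ with $\|A-\nabla^2f(x)\|\le\kappa$,*

$$\|A-B^+\|_*\le\|A-B\|_*-\|(A-B)u\|+8\kappa+4Lh.\tag{9}$$

*Proof* Put $E=A-B$, $Q=UU^T$, $P=I-Q$ and $\xi=\kappa+Lh/2$. By (6), $R=EU+Z$, where $Z$ has at most two columns, each of norm at most $\xi$. Thus $\|Z\|_*\le2\xi$. From (8),

$$A-B^+=PEP-\Big[ZU^T+UZ^T-\tfrac12U(U^TZ+Z^TU)U^T\Big],$$

so $\|A-B^+\|_*\le\|PEP\|_*+6\xi$. The matrix $P-Q$ is orthogonal, and therefore

$$\|PEP\|_*+\|QEQ\|_*=\|PEP+QEQ\|_*=\tfrac12\|E+(P-Q)E(P-Q)\|_*\le\|E\|_*.$$

Since $Qu=u$ and $Pd(u)=0$, we also have

$$\|QEQ\|_*\ge\|QEu\|\ge\|Eu\|-\|P(Eu-d(u))\|\ge\|Eu\|-\xi.$$

Together these give $\|A-B^+\|_*\le\|E\|_*-\|Eu\|+7\xi$, which implies (9). □

The directions $u$ come from the following procedure, which overwrites $B$.

> **Procedure Run$(x,B,\sigma,r,m)$**
>
> **Step 0.** Set $K=\sigma rm^2/4$, $h=r/m^2$, $z_0=x$, $v_0=0$ and $k=0$.
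>
> **Step 1.** Set $p=z_k+v_k/2$ and compute a solution $w$ of
> $$\min_{\|w\|\le r/m}\ \langle\nabla f(p),w\rangle+\tfrac14\langle B(w-v_k),w-v_k\rangle+\tfrac K2\|w-v_k\|^2.\tag{10}$$
> Set $y=z_k+w/2$ and $e=\nabla f(y)-\nabla f(p)-B(y-p)$. Go to Step 3 if
> $$\|e\|\le K\|y-p\|=\tfrac K2\|w-v_k\|.\tag{11}$$
>
> **Step 2.** Replace $B$ by the matrix (8), computed at $x$ with $u=(y-p)/\|y-p\|$. If this was the $m$-th correction of the run, *abandon* the run. Otherwise go to Step 1.
>
> **Step 3.** Set $w_k=w$, $y_k=y$ and $z_{k+1}=z_k+w_k$. If $\|w_k\|=r/m$, return $x^+=z_{k+1}$.
>
> **Step 4.** Set $v_{k+1}=v_k-\nabla f(y_k)/K$ and $k:=k+1$. If $k=m$, return $x^+=\frac1m\sum_{j<m}y_j$. Otherwise go to Step 1.

If $y=p$, then (11) holds, so $u$ is well defined in Step 2. The optimality condition for (10) reads

$$\nabla f(y)=e-K(w-v_k)-\mu w,\tag{12}$$

where $\mu\ge0$, and $\mu=0$ if $\|w\|<r/m$. Whenever Step 4 is reached, it follows that

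$$\|v_{k+1}-w_k\|=\|e\|/K\le\tfrac12\|w_k-v_k\|.\tag{13}$$

**Lemma 2** *Suppose that A1 holds. A run evaluates at most $6m$ gradients besides $\nabla f(x)$. Throughout the run, $\|v_k\|\le3r/m$, and the points $z_k$, $y_k$ and $x^+$ lie within distance $r$ of $x$. Just before each correction,*

$$\|(\nabla^2f(x)-B)u\|\ge K-2Lr.$$

*Proof* There are at most $2m$ executions of Step 1 and at most $m$ corrections. Each costs at most two gradients.

If $\|v_k\|\le3r/m$, then (13) gives $\|v_{k+1}\|\le r/m+2r/m$. Since $\|z_k-x\|\le kr/m$, and $k\le m-1$ in Step 1, every trial has $\|y-x\|\le r$ and $\|p-x\|\le2r$. This proves the distance bounds.

Finally, $e=(\bar H-B)(y-p)$, where $\bar H$ is the mean of $\nabla^2f$ over the segment $[p,y]$. If (11) fails, then $\|(\bar H-B)u\|>K$. By A1, $\|\bar H-\nabla^2f(x)\|\le2Lr$. □

The next result justifies the acceptance test of our method. It requires nothing of $B$ except symmetry.

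**Theorem 1** *Suppose that A1 holds and $\sigma\ge2L$. If a run returns a point $x^+$, then*

$$f(x)-f(x^+)\ge\frac{\sigma r^3}{16}\qquad\text{or}\qquad\|\nabla f(x^+)\|\le\sigma r^2.\tag{14}$$

*Proof* Suppose that the run ends in Step 3 with index $l$. For $k<l$, Step 4 and (13) give

$$\begin{aligned}\langle\nabla f(y_k),w_k\rangle&=\tfrac K2\big(\|v_k\|^2-\|v_{k+1}\|^2+\|v_{k+1}-w_k\|^2-\|v_k-w_k\|^2\big)\\&\le\tfrac K2\big(\|v_k\|^2-\|v_{k+1}\|^2\big).\end{aligned}$$

Put $a=\|w_l-v_l\|$. By (11) and (12),

$$\langle\nabla f(y_l),w_l\rangle\le\tfrac K2\big(a\|w_l\|-a^2-\|w_l\|^2+\|v_l\|^2\big)\le\tfrac K2\|v_l\|^2-\tfrac{3K}8\|w_l\|^2.$$

Applying (5) at the midpoint $y_k$ to both $z_k$ and $z_{k+1}$, we get

$$f(z_{k+1})-f(z_k)\le\langle\nabla f(y_k),w_k\rangle+\tfrac L{24}\|w_k\|^3.$$

Sum over $k\le l$, using $v_0=0$ and $\|w_l\|=r/m$:

$$f(x^+)-f(x)\le-\frac{3\sigma r^3}{32}+\frac{Lr^3}{24}\le-\frac{\sigma r^3}{16}.$$

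Now suppose that the run ends in Step 4. The mean of the vectors $\nabla f(y_k)$ is $-Kv_m/m$, whose norm is at most $3\sigma r^2/4$ by Lemma 2. Average (6) around $x^+$. The linear terms cancel, so this mean differs from $\nabla f(x^+)$ by at most

$$\frac L{2m}\sum_k\|y_k-x^+\|^2\le\frac L{2m}\sum_k\|y_k-x\|^2\le\frac{\sigma r^2}4.$$

Hence $\|\nabla f(x^+)\|\le\sigma r^2$. □

## 3 Regularized Newton Method with Finite-Difference Hessian Corrections

The method maintains an estimate $\sigma_t$ of the Lipschitz constant and a target $\delta_t$ for the gradient norm.

> **Algorithm 1. Regularized Newton Method with Finite-Difference Hessian Corrections**
>
> **Step 0.** Choose $x_0\in\mathbb R^n$, a symmetric matrix $B_0$ and $\sigma_0,\delta_0>0$. Set $t:=0$.
>
> **Step 1.** Set $r_t=(\delta_t/\sigma_t)^{1/2}$, $B:=B_t$ and $m:=1$.
>
> **Step 1.1.** Execute Run$(x_t,B,\sigma_t,r_t,m)$.
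>
> **Step 1.2.** If the run was abandoned, keep the corrected $B$, set $m:=2m$ and go to Step 1.1. Otherwise call the returned point $x_t^+$, and set $m_t=m$ and $B_{t+1}=B$.
>
> **Step 2.** Evaluate $f(x_t^+)$ and $\nabla f(x_t^+)$. Using the first case that applies, set
> $$(x_{t+1},\sigma_{t+1},\delta_{t+1})=\begin{cases}(x_t^+,\sigma_t/2,\delta_t)&\text{if }f(x_t)-f(x_t^+)\ge\delta_tr_t/16,\\(x_t,\sigma_t,\delta_t/2)&\text{if }\|\nabla f(x_t^+)\|\le\delta_t,\\(x_t,2\sigma_t,\delta_t)&\text{otherwise.}\end{cases}$$
> Set $t:=t+1$ and go to Step 1.

An iteration is *successful* if the first case occurs. Given $\kappa\ge0$, put

$$\lambda_t=\sigma_tr_t,\qquad\bar m_t=\Big(\frac{16Lr_t+72\kappa}{\lambda_t}\Big)^{1/2}.$$

We call iteration $t$ *long* if $m_t\ge2\bar m_t+2$. The next lemma shows that the work of a long iteration reduces the Hessian error.

**Lemma 3** *Suppose that A1 holds. Then every iteration is finite. For every symmetric $A$ with $\|A-\nabla^2f(x_t)\|\le\kappa$,*

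$$\|A-B_{t+1}\|_*\le\|A-B_t\|_*+8Lr_t+16\kappa\bar m_t-\begin{cases}\lambda_tm_t^3/64&\text{if $t$ is long,}\\0&\text{otherwise.}\end{cases}\tag{15}$$

*Proof* By Lemmas 1 and 2, a correction in a run of length $m$ changes $\|A-B\|_*$ by at most

$$-\max\{K-2Lr_t-\kappa,0\}+8\kappa+\frac{4Lr_t}{m^2},\qquad K=\frac{\lambda_tm^2}4.$$

The run has at most $m$ corrections, and $m$ ranges over powers of two. So the terms $4Lr_t/m^2$ add up to at most $8Lr_t$.

In the runs with $m<\bar m_t$, the other terms add up to at most $16\kappa\bar m_t$. If $m\ge\bar m_t$, then $K\ge4Lr_t+18\kappa$, and the other terms are at most $-K/2$ per correction. An abandoned run with $m\ge\bar m_t$ therefore contributes at most $-\lambda_tm^3/8$.

A norm is nonnegative, so only finitely many runs are abandoned. If $t$ is long, the run of length $m_t/2\ge\bar m_t$ was abandoned, and (15) follows. □

Fix $\epsilon\in(0,\delta_0]$ and define

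$$\bar\sigma=\max\{\sigma_0,4L\},\qquad\bar\lambda=(\bar\sigma\epsilon/2)^{1/2},\qquad\bar N=(40\Delta+4\delta_0r_0)\,\bar\sigma^{1/2}(2/\epsilon)^{3/2}.$$

We consider the first $T\ge1$ iterations, where

$$\|\nabla f(x_t^+)\|>\epsilon\qquad\text{for }0\le t\le T-2.\tag{16}$$

The last of these iterations may be the one that reaches the tolerance. Sums over $t$ run from $0$ to $T-1$.

**Lemma 4** *Suppose that A1, A2 and (16) hold. Then*

$$\max\Big\{T,\ \sum_t\Big(\frac{\bar\sigma}{\sigma_t}\Big)^{1/2},\ \sum_t\Big(\frac{\bar\lambda}{\lambda_t}\Big)^{1/2},\ \frac{\bar\sigma}{\bar\lambda}\sum_tr_t\Big\}\le\bar N.\tag{17}$$

*Proof* By Theorem 1, $\sigma_t$ is doubled only if $\sigma_t<2L$. Hence $\sigma_t\le\bar\sigma$. For $t\le T-2$, the target $\delta_t$ is halved only if $\delta_t>\epsilon$. Hence $\delta_t>\epsilon/2$ for $t\le T-1$.

Put $\pi_t=\delta_tr_t=\delta_t^{3/2}\sigma_t^{-1/2}$. Let $\Sigma_S$ and $\Sigma_U$ be the sums of $\pi_t$ over the successful and the unsuccessful iterations. By A2, $\Sigma_S\le16\Delta$. A successful iteration has $\pi_{t+1}=\sqrt2\,\pi_t$, and any other has $\pi_{t+1}\le\pi_t/\sqrt2$. Thus

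$$0\le\pi_T\le\pi_0+(\sqrt2-1)\Sigma_S-(1-1/\sqrt2)\Sigma_U.$$

This gives $\Sigma_U\le(2+\sqrt2)\pi_0+\sqrt2\,\Sigma_S$, and so $\sum_t\pi_t\le40\Delta+4\pi_0$.

With $a_t=(\bar\sigma/\sigma_t)^{1/2}\ge1$ and $b_t=(2\delta_t/\epsilon)^{1/2}\ge1$, this inequality says that $\sum_ta_tb_t^3\le\bar N$. The four quantities in (17) are the sums of $1$, $a_t$, $(a_t/b_t)^{1/2}$ and $a_tb_t$. Each of these is at most $a_tb_t^3$. □

Our main theorem compares $B_t$ with an arbitrary matrix field close to the Hessian. The field appears only in the analysis.

**Theorem 2** *Suppose that A1 and A2 hold, let $\epsilon\in(0,\delta_0]$, and let $T$ satisfy (16). Let $A(\cdot)$ be any field of symmetric matrices such that*

$$\|A(x)-\nabla^2f(x)\|\le\kappa,\qquad\|A(y)-A(x)\|_*\le\Lambda\|y-x\|\qquad\forall x,y.$$

*Put $E_0=\|A(x_0)-B_0\|_*$. Then $T\le\bar N$, and the number $O_T$ of calls in the first $T$ iterations satisfies*

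$$O_T\le2+14\left[\Big(19+4\Big(\frac\Lambda{\bar\sigma}\Big)^{1/3}+41\Big(\frac\kappa{\bar\lambda}\Big)^{1/2}\Big)\bar N+4\Big(\frac{E_0}{\bar\lambda}\Big)^{1/3}\bar N^{2/3}\right].\tag{18}$$

*Proof* Two calls are made at $x_0$. By Lemma 2, iteration $t$ makes at most $6(1+2+4+\dots+m_t)+2\le14m_t$ calls. It remains to bound $\sum_tm_t$.

Put $\theta=(\kappa/\bar\lambda)^{1/2}$. Since $4L\le\bar\sigma$, we have $\bar m_t\le2(\bar\sigma/\sigma_t)^{1/2}+9\theta(\bar\lambda/\lambda_t)^{1/2}$. By (17),

$$\sum_t\bar m_t\le(2+9\theta)\bar N,\qquad\sum_{t\text{ not long}}m_t\le(6+18\theta)\bar N.\tag{19}$$

By Lemma 2, $\|A(x_{t+1})-A(x_t)\|_*\le\Lambda r_t$. Apply (15) with $A=A(x_t)$ and telescope $\|A(x_t)-B_t\|_*$:

$$\frac1{64}\sum_{t\text{ long}}\lambda_tm_t^3\le E_0+(\Lambda+8L)\sum_tr_t+16\kappa\sum_t\bar m_t.$$

Using (17), (19), $8L\le2\bar\sigma$ and $\theta^2\le1+\theta^3$, we obtain

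$$\sum_{t\text{ long}}\frac{\lambda_t}{\bar\lambda}m_t^3\le64\left[\frac{E_0}{\bar\lambda}+\Big(\frac\Lambda{\bar\sigma}+34+176\theta^3\Big)\bar N\right].$$

Hölder's inequality, (17) and the subadditivity of the cube root now give

$$\begin{aligned}\sum_{t\text{ long}}m_t&\le\Big(\sum_{t\text{ long}}\frac{\lambda_t}{\bar\lambda}m_t^3\Big)^{1/3}\Big(\sum_t\Big(\frac{\bar\lambda}{\lambda_t}\Big)^{1/2}\Big)^{2/3}\\&\le4\Big(\frac{E_0}{\bar\lambda}\Big)^{1/3}\bar N^{2/3}+\Big(4\Big(\frac\Lambda{\bar\sigma}\Big)^{1/3}+13+23\theta\Big)\bar N.\end{aligned}$$

Adding the second bound in (19) proves (18). □

**Corollary 1** *Suppose that A1 and A2 hold. Let $B_0$ be the symmetrized forward-difference Hessian at $x_0$ with stepsize $r_0/n$. For every $\epsilon\in(0,\delta_0]$, Algorithm 1 generates a point with $\|\nabla f(x_t^+)\|\le\epsilon$ within*

$$n+2+330\,\nu^{1/3}\bar N$$

*calls, including those used for $B_0$. In particular, (2) holds if $\sigma_0\le4L$.*

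*Proof* Since (16) forces $T\le\bar N$, there is a first such index $t$, and $T=t+1$ satisfies (16). Take $A=\nabla^2f$, $\kappa=0$ and $\Lambda=L_*$ in Theorem 2.

By (6), each column of the forward-difference matrix has error at most $Lr_0/(2n)$. Symmetrization does not increase the nuclear norm of the error, so $E_0\le Lr_0/2$. By (17), $E_0/\bar\lambda\le\bar N/8$. The bracket in (18) is therefore at most $(21+4(\nu/4)^{1/3})\bar N$, and $\nu\ge1$. □

**Corollary 2** *Suppose that A2 holds and that the Hessian is $M$-Lipschitz in $\|\cdot\|_\Phi$. With $B_0$ as in Corollary 1, $\sigma_0=M$ and $\delta_0=\epsilon$, Algorithm 1 finds an $\epsilon$-approximate stationary point within*

$$\mathcal O\big(n+(n/\varphi)^{1/3}M^{1/2}\Delta\epsilon^{-3/2}\big)$$

*calls, where the implied constant is absolute.*

*Proof* By (7), we may take $L=M$ and $\nu=n/\varphi$. Then $\bar N=\mathcal O(1+M^{1/2}\Delta\epsilon^{-3/2})$, and $\nu^{1/3}\le n$. □

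**Remark 1** Let $f$ be an arbitrary quadratic plus a function of $s$ unknown linear forms. Differences of Hessians then have rank at most $s$, so $n^{1/3}$ improves to $s^{1/3}$. As a second example, let $f$ be a quadratic plus $\sum_i\psi_i(\langle a_i,x\rangle)$, where the $a_i$ form an unknown orthonormal basis and each $\psi_i''$ is $L$-Lipschitz. Then $L_*\le\sqrt nL$, and the factor is $n^{1/6}$.

**Remark 2** The choice $B_0=0$ removes $n$ from the bound. With $A=\nabla^2f$, Theorem 2 gives $\mathcal O\big(\nu^{1/3}\bar N+(\|\nabla^2f(x_0)\|_*/\bar\lambda)^{1/3}\bar N^{2/3}\big)$ calls. If the gradient is also $L_1$-Lipschitz, we may instead take $A=0$ and $\kappa=L_1$. The same execution therefore attains the rate $\mathcal O(\epsilon^{-7/4})$ of [12].

## 4 A Matching Lower Bound

In this section a method starts from the origin, may query any point, and receives both $f$ and $\nabla f$ there. Its output counts as a query.

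**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $\|\cdot\|_\Phi$ be a normalized unitarily invariant norm on $\mathbb R^{n\times n}$, and let $M,\Delta,\epsilon>0$ satisfy*

$$C\le N:=M^{1/2}\Delta\epsilon^{-3/2}\le2^{\sqrt n/64}.$$

*For every deterministic method there is $f\in C^\infty(\mathbb R^n)$, with $f(0)-\inf f\le\Delta$ and with Hessian $M$-Lipschitz in $\|\cdot\|_\Phi$, on which the method needs at least $c\big(n+(n/\varphi)^{1/3}N\big)$ queries to reach $\|\nabla f(x)\|\le\epsilon$.*

We use adaptively chosen directions as in Carmon *et al.* [3], and path-Laplacian blocks with an averaged readout as in Zhou [21]. Wu *et al.* [20] reuse one space for many groups of tasks through a hierarchy of hidden registers, and we do the same. However, rescaling a hard function for the spectral norm by means of (7) would give only the factor $n^{1/3}\varphi^{-1/2}$. To obtain $n^{1/3}\varphi^{-1/3}$, we keep the nonconvex part smooth in $\|\cdot\|_\Phi$ at no loss, and slow down only the changes of the quadratic part.

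The notation below is independent of Section 3. The letter $C$ denotes absolute constants that may change. By the hypothesis on $N$, we may assume that $n$ exceeds any absolute constant.

**Parameters.** Let $k=\lceil(n/\varphi)^{1/3}\rceil$ and $K=73k^2$. Let $m=2^{\ell_0}$ be the largest power of two not exceeding $n/(12k)$. Since $k^3\le8n/\varphi$,

$$n/24<km\le n/12,\qquad m\ge n^{2/3}/48,\qquad K\varphi\le Cm.\tag{20}$$

Fix an absolute constant $C_0\ge32$ with $C_0m\ge2K$.

Fix a nondecreasing $\Gamma\in C^\infty(\mathbb R)$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'\le2$. Put

$$g(t)=\int_{-\infty}^t\Gamma(14-|\tau|)\,d\tau,\qquad\chi(t)=\int_{-\infty}^t\Gamma(\tau)\Gamma(6-\tau)\,d\tau.$$

Then $0\le g\le28$ and $g'=1$ on $[-13,13]$. Also $0\le\chi\le6$, $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,5]$.

**One block.** Let $\mathcal L$ be the Laplacian of the path with $3k$ vertices and put $G=I+18k^2\mathcal L$. This matrix is tridiagonal, and $I\preceq G\preceq KI$. Let $a,b\in\mathbb R^{3k}$ have entries $k^{-1/2}$ in the first $k$ and the last $k$ positions, respectively, and zeros elsewhere.

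**Lemma 5** *If $\|G\eta-\alpha a-\beta b\|\le1$, where $\alpha=C_0g'(\langle a,\eta\rangle)$ and $\beta\ge0$, then $\langle b,\eta\rangle\ge1$.*

*Proof* Let $z=G^{-1}a$. At a smallest entry $z_i$ we have $(\mathcal Lz)_i\le0$, so $z_i\ge a_i\ge0$. Summing all the equations gives $\sum_iz_i=\sqrt k$. Summing the first $i$ gives

$$18k^2|z_i-z_{i+1}|=\Big|\sum_{j\le i}(a_j-z_j)\Big|\le\sqrt k.$$

The entries of $z$ thus have mean $k^{-1/2}/3$ and differ by at most $k^{-1/2}/6$. Each is at least $k^{-1/2}/6$, and by symmetry the same holds for $G^{-1}b$. It follows that $\langle b,\eta\rangle\ge(\alpha+\beta)/6-1$.

If $\alpha+\beta<12$, then $\|\eta\|<13$, so $\alpha=C_0\ge32$, a contradiction. Hence $\alpha+\beta\ge12$. □

**The tree.** Let $H$ be an integer with $\ell_0\le H\le\sqrt n/64$. Take a complete binary tree with leaves at level $0$ and root at level $H$. A node is *inner* if its level is at most $\ell_0$, and *outer* otherwise. A subtree rooted at level $\ell_0$ is a *stage*. Put

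$$w_\ell=2^{2\ell/5},\qquad r_\ell=m^{3/5}w_\ell,\qquad c_\ell=\begin{cases}C_0w_\ell^2,&\ell\le\ell_0,\\C_0r_\ell,&\ell>\ell_0.\end{cases}$$

Then $\sum_\ell c_\ell2^{-\ell}\le C$ and $\sum_{\ell>\ell_0}r_\ell^{-1}\le C/m$. Also $c_\ell\ge2K$ for $\ell>\ell_0$.

Split the coordinates of $\mathbb R^n$ as follows. Each outer level $\ell$ receives two *registers* $x_\ell^s,x_\ell^o$ of dimension $\lceil\sqrt n\rceil$. The remaining coordinates, at least $n/2$ of them, form a vector $y$.

Every node $v$ has an *output variable* $o_v$. Every node other than a leaf also has a *switch variable* $s_v$. These are the following functions on $\mathbb R^n$.

- A leaf has a matrix $U_v$ with $3k$ orthonormal columns. We put $\eta_v=U_v^Ty$ and $o_v=\langle b,\eta_v\rangle$.
- At an inner node of level $\ell\ge1$, each variable is $\langle u,y\rangle/w_\ell$, with its own unit vector $u$.
- At an outer node of level $\ell$, each variable is $\langle u,x\rangle/r_\ell-\frac14(1+\|x\|^2/r_\ell^2)^{1/2}$, with its own unit vector $u$. Here $x=x_\ell^s$ for the switch and $x=x_\ell^o$ for the output.

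We call the vectors $u$ and the columns of the $U_v$ *directions*. The directions within one stage are required to be orthonormal. No other condition is imposed until Lemma 8.

For a leaf, put $S_v=C_0g(\langle a,\eta_v\rangle)$. For a node of level $\ell\ge1$ with left child $v'$ and right child $v''$, put

$$\begin{aligned}S_v={}&\Gamma(2-s_v)\big[S_{v'}+c_\ell\Gamma(o_{v'})g(s_v)\big]+\big(1-\Gamma(2-s_v)\big)(D_{\ell-1}+28c_\ell)\\&+c_\ell\chi(s_v)+\Gamma(s_v-4)\big[S_{v''}+c_\ell\Gamma(o_{v''})g(o_v)\big],\end{aligned}\tag{21}$$

where $D_0=28C_0$ and $D_\ell=2D_{\ell-1}+62c_\ell$. By induction, $0\le S_v\le D_\ell\le C2^\ell$. The first bracket is at most $D_{\ell-1}+28c_\ell$. Hence $S_v$ is nondecreasing in each variable when the variables are regarded as independent. Let $S$ be the function at the root.

For a stage $j$, define

$$Q_j(y)=\frac12\sum_v\langle(KI-G)\eta_v,\eta_v\rangle+\frac{K-1}2\sum_u\langle u,y\rangle^2,$$

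where $v$ runs over its leaves and $u$ over the directions of its other nodes. Then $0\le Q_j(y)\le(K-1)\|y\|^2/2$.

Let $q_j$ be a product with one factor for each outer ancestor $v$ of the stage. The factor is $\Gamma(3-s_v)$ if the stage lies in the left subtree of $v$, and $\Gamma(s_v-3)$ otherwise. At any point, all but at most one of the $q_j$ vanish together with all their derivatives. With $\omega(y)=\Gamma(2-\|y\|^2/m^2)$, the hard function is

$$F=\sum_{\ell>\ell_0}\frac{\|x_\ell^s\|^2+\|x_\ell^o\|^2}{2r_\ell}+\frac K2\|y\|^2-\omega\sum_jq_jQ_j-S.\tag{22}$$

**Lemma 6** *We have $F(0)-\inf F\le C2^H$ and $\|\nabla_yS\|\le Cm^{3/5}$. The Hessian of $F$ is $C$-Lipschitz in $\|\cdot\|_\Phi$.*

*Proof* The first claim follows from $F(0)\le0$ and $F\ge-S$.

For a smooth function $P$, let $|P|_0,\dots,|P|_3$ be the suprema of $|P|$, $\|\nabla P\|$, $\|\nabla^2P\|_\Phi$ and $\max_{\|d\|=1}\|D^3P[d]\|_\Phi$. By (7) and $\|uv^T\|_\Phi=\|u\|\|v\|$, the usual product and chain rule estimates hold for these quantities.

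Every variable $t$ of level $\ell$ satisfies $|t|_i\le Cw_\ell^{-i}$ for $i=1,2,3$. This is clear for inner variables, which are linear. An outer variable has $\|D^it\|\le Cr_\ell^{-i}$. For $i=2,3$, (7) and (20) then give $|t|_i\le C\varphi m^{-3i/5}w_\ell^{-i}\le Cw_\ell^{-i}$.

Let $M_i(\ell)$ be the largest value of $|S_v|_i$ at level $\ell$. In (21), the factors multiplying $S_{v'}$ and $S_{v''}$ lie in $[0,1]$ and have disjoint supports. Therefore

$$M_i(\ell)\le M_i(\ell-1)+C\sum_{j<i}M_j(\ell-1)w_\ell^{j-i}+C2^\ell w_\ell^{-i},\qquad i=1,2,3.$$

Starting from $M_0(\ell)\le C2^\ell$ and $M_i(0)\le C$, we obtain in turn

$$M_1(\ell)\le C2^{3\ell/5},\qquad M_2(\ell)\le C2^{\ell/5},\qquad M_3(\ell)\le C\sum_{l\ge0}2^{-l/5}\le C.$$

Above level $\ell_0+1$, $\nabla_yS_v$ is the $y$-gradient of one child's function times a factor in $[0,1]$. So the bound on $M_1$ gives $\|\nabla_yS\|\le Cm^{3/5}$.

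Finally, for $0\le i\le3$ we have $\|D^i\omega\|\le Cm^{-i}$ and $\|D^iq_j\|\le(C\sum_{\ell>\ell_0}r_\ell^{-1})^i\le Cm^{-i}$. On the support of $\omega$, $\|D^iQ_j\|\le CKm^{2-i}$. Only one stage contributes at each point, so (7) and (20) give

$$\Big|\omega\sum_jq_jQ_j\Big|_3\le C\varphi K/m\le C.$$

Thus $|F|_3\le C$. □

**Lemma 7** *At every point with $\|\nabla F\|\le1$, the output variable of the root is at least $1$.*

*Proof* Since $\langle\nabla\omega,y\rangle\le0$, we have $\langle\nabla_yF,y\rangle\ge\|y\|^2-\|\nabla_yS\|\|y\|$. For large $n$, it follows that

$$\|y\|\le1+\|\nabla_yS\|<m.\tag{23}$$

In particular, $\omega=1$ near the point.

Call a node $v$ *selected* if each proper ancestor has switch below $1$ when $v$ lies in its left subtree, and above $5$ when $v$ lies in its right subtree. The root is selected. If $v$ is selected, then near the point all branches leaving the path from the root to $v$ are absent from (22). Moreover, $S$ equals $S_v$ plus a nondecreasing function of $o_v$ and the variables of the proper ancestors. If $v$ is inner, its stage has $q_j=1$ near the point.

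*Response of a variable.* Let $t$ be a variable of a selected node of level $\ell\ge1$. Let $p_t$ be the partial derivative of $S+\sum_jq_jQ_j$ with respect to $t$, with the $Q_j$ and the other variables held fixed. We claim that

$$p_t\ge0\ \Longrightarrow\ t\ge-2,\qquad\qquad p_t\ge c_\ell/2\ \Longrightarrow\ t>5.\tag{24}$$

For an inner variable, the derivative of $F$ along its direction is $w_\ell t-p_t/w_\ell$. Hence $t\ge p_t/w_\ell^2-1$, which gives (24).

For an outer variable with register $x$ and direction $u$, put $\xi=x/r_\ell$ and $\tau=p_t/r_\ell\ge0$. No other variable of this register is present near the point. Hence

$$\Big\|\Big(1+\frac\tau{4(1+\|\xi\|^2)^{1/2}}\Big)\xi-\tau u\Big\|=\|\nabla_xF\|\le1.$$

The part of $\xi$ orthogonal to $u$ thus has norm at most $1$, and $\zeta:=\langle u,\xi\rangle\ge3\tau/4-1$. Consequently $t\ge\zeta-|\zeta|/4-1/2$. This is at least $-2$, and it exceeds $5$ if $\tau\ge C_0/2\ge16$. The claim is proved.

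*Going down the tree.* Suppose that a selected node $v$ of level $\ell\ge1$ has $s_v\in[1,5]$. Then $\partial S/\partial s_v\ge c_\ell$. The derivative of $\sum_jq_jQ_j$ with respect to $s_v$ vanishes unless $v$ is outer and $s_v\in(2,4)$. In that case (21) gives $\nabla_yS=0$, so $\|y\|\le1$ by (23), and this derivative has absolute value at most $K\le c_\ell/2$.

In all cases $p_{s_v}\ge c_\ell/2$, which contradicts (24). So every selected node other than a leaf has a selected child, and there is a selected leaf. All the $q_j$ are then constant near the point.

*Going up the tree.* At the selected leaf $v$,

$$U_v^T\nabla_yF=G\eta_v-C_0g'(\langle a,\eta_v\rangle)a-\beta b$$

for some $\beta\ge0$. Lemma 5 gives $o_v\ge1$.

Now let $v$ be a selected node of level $\ell\ge1$ whose selected child has output at least $1$. Put $t=s_v$ if this child is the left one, and $t=o_v$ otherwise. By (21), $p_t\ge c_\ell g'(t)\ge0$, so $t\ge-2$. If $t\le5$, then $g'(t)=1$, which contradicts (24). Hence $t>5$. A selected left child requires $s_v<1$, so the child is the right one and $o_v>5$. Induction up to the root completes the proof. □

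**Lemma 8** *For every deterministic method, the directions can be chosen so that $\|\nabla F\|>1$ at each of its first $k2^H$ queries.*

*Proof* We visit the leaves from left to right and assign $k$ consecutive queries to each. The directions are fixed in the following order.

1. On entering a leaf, we choose its first $k$ columns.
2. On receiving its $i$-th query, we choose column $k+i$ and then answer.
3. After its last query, we choose the remaining $k$ columns. We then choose the output directions of the ancestors whose leaves are now all finished, and the switch direction of the lowest unfinished ancestor, if there is one.

An inner direction is chosen orthogonal to the earlier directions of its stage, and to the $y$-parts of all queries received so far in that stage. This imposes fewer than $6km\le n/2$ linear conditions, so it is possible.

An outer direction $u$ is chosen so that $\langle u,x\rangle\le\|x\|/4$ for the corresponding register $x$ of every query received so far. For a uniformly random unit vector in $\mathbb R^d$ and fixed $x$, this fails with probability at most $e^{-d/32}$ [2, Lemma 2.2]. There are at most $n2^{\sqrt n/64}<e^{\sqrt n/32}$ queries, so such a $u$ exists.

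Consider a query assigned to a leaf $v$. Whatever the later choices are, $o_v=0$ at this query, and every variable of an ancestor whose direction is still unchosen is nonpositive. These variables are the outputs of all ancestors, and the switches of the ancestors that have $v$ in their left subtree. We check that $F$ and $\nabla F$ at the query are determined by the choices already made.

The function $S_v$ involves only the first $k$ columns. Now move up the tree. At an ancestor with $v$ on its left, the switch and the left child's output are nonpositive. By (21), its function has the same value and gradient as that of the left child. At an ancestor with $v$ on its right, the switch and the entire left subtree are known, and the term $\Gamma(o_{v''})g(\cdot)$ vanishes with its gradient. So the value and gradient of $S$ are determined.

For later stages, $q_j$ vanishes near the query. For the current and earlier stages, every factor of $q_j$ with an unchosen direction equals $1$ near the query. The forms $Q_j$ of earlier stages are known. In the current stage, all unchosen directions will be orthogonal to $y$. At the $i$-th query of $v$, the vector $\eta_v$ is supported on its first $k+i-1$ entries. Since $G$ is tridiagonal, $Q_j$ and $\nabla Q_j$ involve only chosen directions.

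All answers therefore agree with the final function $F$. At each query the output of the root is nonpositive, and Lemma 7 applies. □

*Proof of Theorem 3* Let $C_1\ge1$ be an absolute constant that is at least the constants in Lemma 6, and at least $28C_0$ and $C_0\sup|g'''|$. Put $\rho=(C_1\epsilon/M)^{1/2}$. Let $H\ge0$ be the largest integer with $2^H\le N/C_1^{3/2}$. Then $H\le\sqrt n/64$.

Suppose first that $H\ge\ell_0$, and put $f(z)=\epsilon\rho F(z/\rho)$. By Lemma 6, its Hessian is $M$-Lipschitz in $\|\cdot\|_\Phi$, and $f(0)-\inf f\le\epsilon\rho C_12^H\le\Delta$. Apply Lemma 8 to the rescaled method. Then $\|\nabla f\|>\epsilon$ at the first $k2^H$ queries, and

$$k2^H\ge\max\Big\{\frac n{24},\ \frac{(n/\varphi)^{1/3}N}{2C_1^{3/2}}\Big\}.$$

If $H<\ell_0$, then $(n/\varphi)^{1/3}N\le Ckm\le Cn$, so a lower bound of order $n$ suffices. Use a single block, now with $k=\lfloor n/4\rfloor$. For $y\in\mathbb R^n$ and $\eta=U^Ty$, let

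$$F(y)=\tfrac12\|y\|^2+\tfrac12\langle(G-I)\eta,\eta\rangle-C_0g(\langle a,\eta\rangle).$$

Its initial gap and $|F|_3$ are at most $C_1$. Choose the $3k$ columns of $U$ as in Lemma 8, which takes fewer than $4k\le n$ linear conditions. Then $\langle b,\eta\rangle=0$ at the first $k$ queries, so $\|\nabla F\|>1$ there by Lemma 5. The same rescaling finishes the proof. □

Corollary 2 and Theorem 3 together prove (3).

## 5 Conclusion

Under the assumptions of [9], correcting the Hessian approximation only where it fails gives an evaluation complexity of $\mathcal O(n+(L_*/L)^{1/3}\epsilon^{-3/2})$, without knowledge of either Lipschitz constant. The factor $(L_*/L)^{1/3}$ never exceeds the factor $n^{1/3}$ of [1,5]. It is of smaller order whenever $L_*/L=o(n)$. For Hessians that are Lipschitz continuous in any unitarily invariant norm, the resulting bound is optimal among deterministic methods when $C\le N\le2^{\sqrt n/64}$.

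Our results concern first-order stationarity with exact evaluations. They count calls of the oracle and not arithmetic operations. We have not determined whether Theorem 3 extends to randomized methods for every such norm.

## References

1. Adil, D., Bullins, B., Sidford, A., Zhang, C.: Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786 (2025)
2. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publications 31, 1–58 (1997)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming 184, 71–120 (2020)
4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. SIAM Journal on Optimization 22, 66–86 (2012)
5. Chen, L., Liu, C., Luo, L., Zhang, J.: Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488
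6. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML (2023)
7. Doikov, N., Chayti, E.M., Jaggi, M.: Second-order optimization with lazy Hessians. ICML (2023)
8. Doikov, N., Grapiglia, G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412 (2023)
9. Grapiglia, G.N., Gonçalves, M.L.N., Silva, G.N.: A cubic regularization of Newton's method with finite-difference Hessian approximations. Numerical Algorithms 90, 607–630 (2022)
10. Jiang, R., Jin, Q., Mokhtari, A.: Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. COLT (2023)
11. Jiang, R., Mokhtari, A., Patitucci, F.: Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. STOC (2025)
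12. Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. Journal of Machine Learning Research 24 (2023)
13. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
14. Marumo, N.: Parameter-free accelerated quasi-Newton method for nonconvex optimization. Preprint (2025)
15. Mokhtari, A., Patitucci, F.: Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608 (2026)
16. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Mathematical Programming 108, 177–205 (2006)
17. Rodomanov, A., Nesterov, Yu.: Greedy quasi-Newton methods with explicit superlinear convergence. SIAM Journal on Optimization 31, 785–811 (2021)
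18. Schnabel, R.B.: Quasi-Newton methods using multiple secant equations. Technical Report CU-CS-247-83, University of Colorado, Boulder (1983)
19. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis 7, 323–345 (1999)
20. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208 (2026)
21. Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)
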